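# A Note on the Number of Membership Tests in Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

By results of Fujishige and Iwata (2002) and Fujishige (2019), an integer-valued submodular function on $n$ elements with absolute values at most $M$ can be minimized by $O(\min\{n^2,\log M\})$ membership tests for base polyhedra, where a failed test returns an arbitrary violated set. We consider deterministic algorithms that see the function only through such tests, made at arbitrary points on minors and their enlargements. We show that the optimal number of tests is
$$\Theta\big(n\log(1+\min\{n,(\log M)/n\})\big)$$
for all $n\ge1$ and $M\ge2$. If tests are made only at the origin, a deterministic algorithm needs $\Omega(\min\{\log M,\,n\sqrt{\log n}\})$ operations, even when it may also evaluate the function at unit cost. Hence Fujishige's binary search is optimal among the latter algorithms for $\log M\le n\sqrt{\log n}$.

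*Keywords:* Submodular function minimization, base polyhedra, membership oracle, lower bounds

## 1. Introduction

Submodular function minimization (SFM) can be reduced to testing membership in base polyhedra. Fujishige and Iwata [7] gave a reduction with $O(n^2)$ tests. Fujishige [6] obtained a membership algorithm from Chubanov's LP algorithm, and gave a second reduction with $O(\log M)$ tests. It is a binary search over enlargements of the function, an operation also used by Dadush, Végh, and Zambelli [3]. We know of no published improvement of the resulting factor $\min\{n^2,\log M\}$.

More is known about function evaluations. For deterministic SFM, $O(n^2\log n)$ of them suffice in strongly polynomial time [4], and $\Omega(n\log n)$ are necessary [2]. That lower bound does not apply to membership tests, each of which examines exponentially many sets.

In this note we ask how far the factor in [6] can be improved. Put
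$$\Phi(n,M)=n\log\Big(1+\min\Big\{n,\frac{\log M}{n}\Big\}\Big).\tag{1}$$
We prove the following for deterministic algorithms, with tests as defined in Section 2.

1. $O(\Phi(n,M))$ tests suffice (Theorem 4).
2. $\Omega(\Phi(n,M))$ tests are necessary, even if the algorithm may also read fewer than $c\min\{n,\log M\}$ function values, for a constant $c>0$ (Theorem 6).
3. If all tests are made at the origin, as in [6], then $\Omega(\min\{\log M,n\sqrt{\log n}\})$ tests and evaluations are necessary in total (Theorem 8).

For example, let $\log M=n\sqrt{\log n}$. The optimal number of tests is then $\Theta(n\sqrt{\log n})$ at the origin and $\Theta(n\log\log n)$ at arbitrary points.

## 2. Definitions and Preliminaries

Let $V$ be a set of $n\ge1$ elements and let $M\ge2$. Denote by $\mathcal F(n,M)$ the class of submodular functions $f:2^V\to\mathbb Z$ with $f(\emptyset)=0$ and $|f|\le M$. For $x\in\mathbb R^V$ write $x(X)=\sum_{v\in X}x(v)$. The base polyhedron $\mathrm B(f)$ consists of all $x$ with $x(V)=f(V)$ and $x(X)\le f(X)$ for $X\subseteq V$ (see [5]).

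Logarithms are to base 2. We write $[A,B]=\{Z\mid A\subseteq Z\subseteq B\}$ and $\operatorname{osc}f=\max f-\min f$. A condition in square brackets denotes its indicator. A function $h$ is *$w$-bounded* if $|h(X+v)-h(X)|\le w(v)$ for all $X$ and $v$. An arc $(u,v)$ is *cut* by $X$ if $u\in X$ and $v\notin X$. For nonnegative capacities, the total capacity $\operatorname{cut}(X)$ of the arcs cut by $X$ is submodular.

A *test* is specified by sets $A\subseteq B\subseteq V$ and $R\subseteq V$, a point $x\in\mathbb R^V$, and a real $t$. A set $Z\in[A,B]$ is *violated* if
$$f(Z)-f(R)<x(Z)+t.\tag{2}$$
The test returns a violated set, or answers *none* if there is no such set. It is *at the origin* if $x=\mathbf 0$.

A test does not report function values. Reading a value $f(X)$ is a separate operation, called an *evaluation*. An algorithm knows $n$ and $M$, and must output a minimizer whichever violated sets are returned.

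A test can be implemented by at most one membership call. Put
$$g(Y)=f(A\cup Y)-f(R)-x(A\cup Y)-t\qquad(Y\subseteq B\setminus A).$$
If $g(\emptyset)$ or $g(B\setminus A)$ is negative, return $A$ or $B$, respectively. Otherwise lower these two values to zero, which preserves submodularity, and ask whether $\mathbf 0\in\mathrm B(g)$.

Conversely, take the minor of $f$ on $[A,B]$, preprocess it as in [6], and form its $\alpha$-enlargement. The result is zero at $A$ and $B$ and equals $f(Z)-\min\{f(A),f(B)\}+\alpha$ elsewhere. Membership of any point in its base polyhedron is therefore decided by two tests, the first of which compares $f(A)$ with $f(B)$.

**Proposition 1.** *If $X^*$ minimizes $f$, then $f(Z\cap X^*)\le f(Z)$ for all $Z\subseteq V$.*

This standard fact follows from submodularity and $f(Z\cup X^*)\ge f(X^*)$.

The next lemma hides a function on a face of the cube. It is a weighted variant of the building block of Chakrabarty, Graur, Jiang, and Sidford [2].

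**Lemma 2.** *Let $P\subseteq U$ with $|P|=m$, and let $w\in\mathbb Z_{\ge0}^U$ with $W=w(U)\ge1$. Define $w^+(v)=7W$ on $P$ and $w^+(v)=w(v)$ elsewhere. For distinct $a,p,q,b\in P$ put*
$$U'=U\setminus\{a,p,q,b\},\qquad F=\{X\subseteq U\mid a,q\in X,\ p,b\notin X\}.$$
*For every $w$-bounded submodular $h:2^{U'}\to\mathbb Z$ with $h(\emptyset)=0$ there is a submodular $\mu:2^U\to\mathbb Z$ with $\mu(\emptyset)=0$ and the following properties.*

- (a) *On $F$, $\mu(X)$ equals $h(X\cap U')$ plus a constant. This constant and the values outside $F$ do not depend on $h$. All minimizers of $\mu$ lie in $F$.*
- (b) *$\mu(X)=w^+(X)$ if $a,p\notin X$, and $\mu(X)=w^+(U\setminus X)$ if $a,p\in X$.*
- (c) *$\operatorname{osc}\mu\le56mW$, and $|\mu(X+v)-\mu(X)|\le w(v)$ for $v\notin P$.*

PROOF: For $Y\subseteq U'$ define
$$\begin{aligned}\hat h(Y)&=w(Y),&\hat h(Y+q)&=h(Y)-W-1,\\ \hat h(Y+q+b)&=w(U'\setminus Y),&\hat h(Y+b)&=3W+1.\end{aligned}$$
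Each of the four expressions is submodular in $Y$. The marginal value of $v\in U'$ is $w(v)$ when neither of $q,b$ is present and $-w(v)$ when both are. It lies between these numbers when exactly one is present. Since $|h|\le W$, we also have
$$\hat h(Y+q)+\hat h(Y+b)\ge W\ge\hat h(Y)+\hat h(Y+q+b).$$
Hence $\hat h$ is submodular. It is negative exactly on the sets $Y+q$. Moreover $\operatorname{osc}\hat h\le5W+2\le7W$, so $\hat h$ is $w^+$-bounded.

Apply the same construction to $\hat h$, with $a,p,w^+,8mW$ in place of $q,b,w,W$. This is valid because $8mW\ge w^+(U)$. The resulting function $\mu$ satisfies (a)–(c). $\square$

## 3. Submodular Function Minimization

We maintain a set $A$ contained in every minimizer. For $Z\supseteq A$ put
$$g_\lambda(Z)=f(Z)-f(A)+\lambda|Z\setminus A|.$$
Let $Q(\lambda,k)$ be the test that asks for $Z\in[A,V]$ with $g_\lambda(Z)<-k\lambda$.

The family $g_\lambda$ is familiar from principal partitions [5]. Decreasing an $\ell_1$-penalty is the idea of geometric scaling [8, 9], and we search by doubling followed by bisection, as in [1]. The point here is that minimizing $g_\lambda$ only to within $\lambda$ already fixes enough elements to pay for that minimization.

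---

**Algorithm Penalty($f$)**

**Input:** a function $f\in\mathcal F(n,M)$, given by tests.

**Output:** a minimizer of $f$.

(0) Put $A\leftarrow\emptyset$ and $e\leftarrow\lceil\log M\rceil$.

(1) If $Q(0,0)$ answers none, return $A$.

(2) By doubling and bisection, find the least integer $j\ge1$ for which $Q(2^{e-j},0)$ returns a set. Put $e\leftarrow e-j$ and then $\lambda\leftarrow2^{e-1}$.

(3) By doubling and bisection, find the largest integer $k\ge1$ for which $Q(\lambda,k)$ returns a set, and let $Z$ be that set. Put $A\leftarrow Z$ and go to (1).

---

**Theorem 3.** *Suppose that $f$ has a minimizer with at most $s$ elements, where $s\ge1$ need not be known. Then Penalty($f$) returns a minimizer after $O(s\log(2+(\log M)/s))$ tests.*

PROOF: Let $X^*$ be such a minimizer. Put
$$\rho(A)=\max_{Z\supsetneq A}\frac{f(A)-f(Z)}{|Z\setminus A|},\qquad\rho(V)=0.$$
For $\lambda\ge0$, the test $Q(\lambda,0)$ returns a set if and only if $\rho(A)>\lambda$. We show that $A\subseteq X^*$ and $\rho(A)\le2^e$ whenever Step (1) is reached. This holds initially, and it implies that the returned set is a minimizer.

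After Step (2) we have
$$2\lambda<\rho(A)\le4\lambda.\tag{3}$$
A set attaining $\rho(A)$ has $g_\lambda<-\lambda$, so Step (3) is well defined. It yields
$$-(k+1)\lambda\le\min g_\lambda\le g_\lambda(Z)<-k\lambda.\tag{4}$$
Proposition 1 gives $g_\lambda(Z\cap X^*)\le g_\lambda(Z)-\lambda|Z\setminus X^*|$. By (4) this forces $Z\subseteq X^*$. For $Y\supsetneq Z$, (4) also gives $g_\lambda(Y)>g_\lambda(Z)-\lambda$, and hence $f(Z)-f(Y)<2\lambda|Y\setminus Z|$. Thus $\rho(Z)\le2\lambda=2^e$, as required.

We now count the tests. By (3) and (4),
$$k\lambda<f(A)-f(Z)-\lambda|Z\setminus A|\le3\lambda|Z\setminus A|.$$
Hence there are at most $s$ iterations, and their values of $k$ sum to at most $3s$. Steps (1) and (3) therefore use $O(s)$ tests in total.

When Step (2) is reached, integrality gives $\rho(A)\ge1/s$. So the values of $j$ sum to at most $\log(4sM)$. One execution of Step (2) uses $O(\log(1+j))$ tests. By concavity the total is $O(s\log(1+\log(4sM)/s))$, which gives the stated bound. $\square$

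**Theorem 4.** *A minimizer of any $f\in\mathcal F(n,M)$ can be found deterministically by $O(\Phi(n,M))$ tests and no evaluations.*

PROOF: For $\log M\le n$, use the binary search of [6] on the minimum value. For $n\le\log M\le n^2$, use Theorem 3.

For larger $M$ an elementary bisection suffices. Start with $A=\emptyset$. While $Q(0,0)$ returns a set, list $V\setminus A$ as $v_1,v_2,\dots$. Find by bisection the least $i$ for which $[A,A\cup\{v_1,\dots,v_i\}]$ contains a set $Z$ with $f(Z)<f(A)$. For any minimizer $X^*\supseteq A$, Proposition 1 shows that $Z\cap X^*$ is also such a set. Hence $v_i\in X^*$, and we add $v_i$ to $A$. This takes $O(n\log(1+n))$ tests. $\square$

After scaling by a power of two, all functions passed to the membership algorithm are integer-valued and bounded by $(nM)^{O(1)}$. The membership algorithm of [6] therefore applies with the same order of time per call.

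## 4. Adversaries Playing in Rounds

Both lower bounds use an adversary that defines $f=f_1$ in terms of $f_2$, then $f_2$ in terms of $f_3$, and so on. As in [2], it keeps hidden elements together by repeatedly shrinking a set of candidates. The additional difficulty is that a test may ask for a set better than all sets seen so far. The adversary must supply one without separating the hidden elements.

Fix an integer $J\ge1$ and put
$$D=2^{J+1},\qquad m=2^{4J+3},\qquad\beta=64m.$$
Round $r$ has a ground set $U_r$, with $U_1=V$. It also has a weight vector $w$ with $W=w(U_r)\ge1$, and a *pool* $P\subseteq U_r$ of $m$ elements. The pool is split into two *groups* $C_1,C_2$ of $4\cdot16^J$ elements each. During the round the groups shrink and some *new arcs* are created.

To *close* the round, the adversary chooses distinct $a,p\in C_1$ and $q,b\in C_2$. It puts $U_{r+1}=U_r\setminus\{a,p,q,b\}$ and
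$$f_r=\Gamma G+\mu.\tag{5}$$
Here $\Gamma\ge\beta W$ is an integer, and $\mu$ is given by Lemma 2 for a $w$-bounded function $h=f_{r+1}$ that is still unspecified.

The function $G$ is integer-valued. It is a modular function plus a cut function, both supported on $P$, and we regard it also as a function on $2^V$. Its arcs always include the *unit arcs* $(v,a)$ and $(b,v)$ of capacity 1, for all $v\in P\setminus\{a,b\}$. We shall have $\operatorname{osc}G\le3m$, so that
$$\operatorname{osc}\mu\le\tfrac78\Gamma,\qquad\operatorname{osc}f_r\le4m\Gamma.\tag{6}$$

A *completion* is any way of finishing the round according to its rules, together with a choice of $h$. Every answer of the adversary will be correct for all completions.

A set is *visible* if it splits neither of the current groups. On a visible set, $\mu$ has the same value for all completions, by Lemma 2(b). So does the number of unit arcs that are cut.

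Let $F^r$ be the family of subsets of $V$ that contain the elements $a,q$ and avoid the elements $p,b$ of all rounds before $r$. By Lemma 2(a),
$$f(X)=K(X)+[X\in F^r]\,f_r(X\cap U_r),\tag{7}$$
where $K$ is determined by the earlier rounds. On $F^r$, it equals a constant plus $\sum_{i<r}\Gamma_iG_i$, where subscripts indicate rounds.

**Lemma 5.** *Suppose that the algorithm stops during round $r$, and close that round. Suppose that there are $X\in F^{r+1}$ and $z\in U_{r+1}$ with $w(z)\ge1$ such that both $X-z$ and $X+z$ minimize each of $G_1,\dots,G_r$. Then the output is wrong for some completion.*

PROOF: Take $h(Y)=\pm[z\in Y]$. If two functions have a common minimizer, the minimizers of their sum are exactly their common minimizers. Apply this to (5) for rounds $r,r-1,\dots,1$, using Lemma 2(a) and whichever of $X\pm z$ minimizes $h$. It follows that every minimizer of $f$ minimizes $h$. The two signs thus give functions that agree with all answers and have no common minimizer. $\square$

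For each test, the adversary will shrink the groups until each is of one of three types, called *free*, *pinned in*, and *pinned out*. Every violated set contains a group that is pinned in and avoids a group that is pinned out. The test is *open* if some group is free, $C_1$ is not pinned out, and $C_2$ is not pinned in. If the test is not open, one of the following holds:

- (i) both groups are pinned;
- (ii) $C_1$ is pinned out and $C_2$ is free;
- (iii) $C_2$ is pinned in and $C_1$ is free.

## 5. Tests at Arbitrary Points

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. Every deterministic algorithm that minimizes all $f\in\mathcal F(n,M)$ by tests and evaluations has a run with at least $c\,\Phi(n,M)$ tests or at least $c\min\{n,\log M\}$ evaluations.*

Here the adversary also hides the scale. It keeps an interval $I$ of integers, initially $\{1,\dots,32^J\}$. On closing the round it takes $\Gamma=\beta^iW$ for some $i\in I$.

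In the $j$th test of a round, $1\le j\le J$, it may create one new arc of capacity $2^j$. To do so it either removes an element $u$ from $C_1$ and creates $(u,q)$, or removes $u$ from $C_2$ and creates $(p,u)$. The ends $p$ and $q$ are determined when the round is closed. The total capacity $\theta$ of the new arcs is at most $D-2$. Put
$$G(X)=D\big([b\in X]-[a\in X]\big)+\operatorname{cut}(X),\tag{8}$$
where the arcs are:

- the unit arcs and the new arcs;
- the arcs $(q,a)$ and $(b,p)$, each of capacity $D$;
- the arc $(p,q)$, of capacity $D-\theta$.

Then $\operatorname{osc}G\le5D+2m\le3m$. Every arc enters $\{a,q\}$ or leaves $\{p,b\}$. Hence $G$ attains its minimum $-D$ on all of the face $F$ of Lemma 2.

A currently visible set cuts an arc created later if and only if it cuts $(p,q)$. So its $G$-value is the same for all completions.

**Lemma 7.** *In one round the adversary can answer up to $J$ tests on $f_r$, and then one evaluation of $f_r$ that closes the round.*

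PROOF: Each test will divide the group sizes by at most 16 and $|I|$ by at most 32. Thus the groups keep at least four elements, and $|I|\ge32$ before each test. To answer an evaluation of $X$, close the round with $a$ and $p$ on the same side of $X$. The value then does not depend on $h$.

Let $(A,B,R,x,t)$ be the $j$th test. Put
$$Z_0=A\cup\{v\in B\setminus A\mid x(v)>0\},\qquad\gamma=x(Z_0)+t.$$
Define the *cost* $y(v)$ to be $|x(v)|$ for $v\in B\setminus A$ and $\infty$ otherwise. Then
$$x(Z)+t=\gamma-y(Z\triangle Z_0)\qquad(Z\in[A,B]).\tag{9}$$
First shrink each group by a factor of at most 4 so that $R$ and $Z_0$ are visible.

Call a number *small* if it is at most $\Gamma/\beta$ for all remaining choices of $\Gamma$. Call it *large* if it is at least $\beta\Gamma$ for all of them. Consider three numbers: $|\gamma|$ and a median cost of each group. Each lies strictly between $\beta^{i-1}W$ and $\beta^{i+1}W$ for at most two consecutive indices $i$. We can therefore pass to a subinterval of at least $(|I|-6)/4\ge|I|/8$ indices for which each of the three is small or large.

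If the median of a group is small, keep its elements of cost at most the median and call the group free. Otherwise keep those of cost at least the median. Call the group pinned in if it lies in $Z_0$, and pinned out if not.

Suppose that $|\gamma|$ is large. By (6) and (9), $Z_0$ is violated if $\gamma>0$, and no set is violated if $\gamma<0$. Answer accordingly.

Now suppose that $|\gamma|$ is small. By (6) and (9), every violated set agrees with $Z_0$ on a pinned group. Changing a set of $[A,B]$ on free groups keeps it in $[A,B]$ and changes its $x$-value by at most $m\Gamma/\beta=\Gamma/64$.

*The test is open.* Choose $u$ in a free group and put
$$Z=\big((Z_0\cup C_1)\setminus C_2\big)\triangle\{u\}.$$
Remove $u$ from its group and create its new arc. The only arcs that $Z$ can cut are $(p,q)$ and the new arcs. These have total capacity $D$, and $Z$ does not cut the arc just created. Hence $G(Z)\le-2^j$.

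If $a\in R$ and $b\notin R$, then $R$ cuts $(p,q)$ and every arc created from this test on. In that case $G(R)\ge-\sum_{i=1}^{j-1}2^i=-2^j+2$. In all other cases $G(R)\ge0$. Since $Z$ differs from $Z_0$ only on free groups,
$$f_r(Z)-f_r(R)\le-\Gamma<-(m+1)\Gamma/\beta\le x(Z)+t.$$
Return $Z$.

*The test is not open.* We claim that, for every completion, there is a visible violated set if there is any violated set. This is clear in case (i). In the other cases let $Z$ be violated and not visible.

In case (ii) put $Z'=Z\setminus C_2$. The modular term of (8) does not increase. Each element of $Z\cap C_2$ has an arc to $a$ or $p$ that is cut by $Z$ and not by $Z'$. The only arcs that can become cut are new arcs $(u,q)$, and only if $q\in Z$. In that event they cost at most $D-2$, while $(q,a)$ saves $D$. Hence $G(Z')\le G(Z)-1$.

In case (iii) put $Z'=Z\cup C_1$. Again the modular term does not increase. Each element of $C_1\setminus Z$ has an arc from $b$ or $q$ that ceases to be cut. Only new arcs $(p,u)$ can become cut, and only if $p\notin Z$, in which event $(b,p)$ saves $D$. Hence $G(Z')\le G(Z)-1$.

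In both cases $Z'$ is visible. It is violated because $\frac78\Gamma+\frac1{64}\Gamma<\Gamma$. This proves the claim.

For a visible set, (2) is a known affine inequality in $\Gamma$. Choose $i_1\le i_2$ that divide $I$ into three intervals with shared endpoints, each having at least $|I|/3$ indices. If a visible set is violated at $i_1$ or $i_2$, it is violated on a half-line starting there, and hence on one of the three intervals. Keep that interval and return the set. Otherwise no visible set is violated between $i_1$ and $i_2$. Keep that interval and answer none.

In total, each group has been halved at most three times and has lost at most one more element, and $|I|$ has been divided by at most 24. $\square$

PROOF OF THEOREM 6: We first reduce a test on $f$ to two tests on the current function $f_r$. Put $R'=R\cap U_r$ if $R\in F^r$, and $R'=\emptyset$ otherwise. By (7), $f(R)=K(R)+f_r(R')$.

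A violated set outside $F^r$ exists if and only if a minimizer of the known function $K-x$ on $[A,B]\setminus F^r$ is violated. This compares $f_r(R')$ with a known number, which is a test on $f_r$ with the interval $[\emptyset,\emptyset]$. Since $K$ is constant on $F^r$, the search for a violated set inside $F^r$ is a second test on $f_r$. An evaluation of $f$ needs at most one evaluation of $f_r$.

Next we choose the pools and weights for $N$ rounds, where $m+4N\le n$. Number the elements of $V$ as $1,\dots,n$. The pool of round $r$ consists of the $m$ elements of $U_r$ among the first $m+4(r-1)$. Let $\tau(v)$ be the least $r\ge1$ with $v\le m+4(r-1)$. Put $\Lambda=\beta^{32^J+2}$ and, for $1\le r\le N+1$,
$$w_r(v)=\begin{cases}\Lambda^{N+1-\max\{r,\tau(v)\}}&\text{if }\tau(v)\le N,\\0&\text{otherwise.}\end{cases}$$

Round $r$ uses $w=w_{r+1}$, so $W\le(m+8)\Lambda^{N-r}\le\beta\Lambda^{N-r}$. By (6), the marginal values of $f_r$ on the pool have absolute value at most $\beta^{32^J+1}W\le\Lambda^{N+1-r}$. On the rest of $U_r$, Lemma 2(c) bounds them by $w_{r+1}(v)=w_r(v)$. Thus $f_r$ is $w_r$-bounded, as the preceding round requires. In particular,
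$$|f|\le w_1(V)\le\Lambda^{N+1},\qquad\log\Lambda=(32^J+2)(4J+9)\le2^{9J}.\tag{10}$$

Finally put
$$\nu=\min\{n,\log M\},\qquad L=\max\{1,\min\{n,(\log M)/n\}\}.$$
Then $\nu L\le\log M$, $L\le\nu$, and $\Phi(n,M)\le2\nu\log(2L)$. If $\nu<2^{24}$, the theorem holds for small $c$, because at least one operation is needed. Otherwise take
$$k=1+\lfloor(\log L)/18\rfloor,\qquad J=2k,\qquad N=\lfloor2^{-19}\nu\rfloor.$$
We have $m\le2^{11}\sqrt n\le n/2$, so $m+4N\le n$. Also $(N+1)2^{9J}\le\nu L\le\log M$. By (10), every completion belongs to $\mathcal F(n,M)$.

The adversary closes a round after $k$ tests on $f$ or at the first evaluation, whichever comes first. Suppose that the algorithm makes fewer than $kN/2$ tests and fewer than $N/2$ evaluations. Then it stops during some round $r\le N$. Lemma 5 applies with any $X\in F^{r+1}$ and any remaining pool element $z$, so the algorithm is incorrect. Since $N=\Omega(\nu)$ and $k\ge\log(2L)/19$, the theorem follows. $\square$

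## 6. Tests at the Origin

**Theorem 8.** *Every deterministic algorithm that minimizes all $f\in\mathcal F(n,M)$ by evaluations and tests at the origin has a run with $\Omega(\min\{\log M,\,n\sqrt{\log n}\})$ operations.*

Now the scale cannot be hidden. The adversary instead creates arcs between ordinary elements, and these arcs constrain all later rounds. If degrees are kept at most $d$, a round uses up $O(d)$ elements, and there is room for about $nd$ arcs in total. A round lasts about $\log n$ operations and creates up to that many arcs. The two limits balance at $d\approx\sqrt{\log n}$.

PROOF: By evaluating $R$ first, we may assume that every test asks for $Z\in[A,B]$ with $f(Z)<t$. This at most doubles the number of operations. We may assume that $n$ and $M$ exceed a large constant. We may also assume $M\ge n^4$. Otherwise we use functions that depend on only $n'=\lfloor M^{1/4}\rfloor$ elements, and note that $n'\sqrt{\log n'}\ge\log M$. Put
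$$d=\lfloor\sqrt{\log n}/3\rfloor,\qquad J=d^2,\qquad N=\Big\lfloor\min\Big\{\frac n{20d},\frac{\log M}{4\log n}\Big\}\Big\rfloor.$$
Then $m\le8n^{4/9}$ and $NJ=\Omega(\min\{\log M,n\sqrt{\log n}\})$. The adversary will play $N$ rounds of $J$ operations each.

*The functions.* Split $V$ into halves $V_1,V_2$ of at least $\lfloor n/2\rfloor$ elements, and reserve an element $z\in V_1$. In every round $C_1\subseteq V_1$ and $C_2\subseteq V_2$.

In the $j$th operation of a round the adversary may remove $u$ from $C_1$ and $u'$ from $C_2$, and create the new arc $(u,u')$ of capacity $\delta_j=2^{J+1-j}$. Note that
$$\sum_{i=j+1}^J\delta_i=\delta_j-2.\tag{11}$$
Let $\theta\le D-2$ be the total capacity of the new arcs of the round. Put
$$G(X)=\theta\big([b\in X]-[a\in X]\big)+\operatorname{cut}(X).\tag{12}$$
The arcs are the unit arcs, the new arcs, and the arc $(b,a)$ of capacity $D-\theta$. Then $\operatorname{osc}G\le3D+2m\le3m$ and $G\ge-\theta$. On the face $F$ of Lemma 2, $G+\theta$ is the cut function of the new arcs.

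An arc created later does not change the $G$-value of a currently visible set. If the set contains $C_1$ and avoids $C_2$, the arc cancels the change in the modular term. If the set contains $C_2$ and avoids $C_1$, the change in $(b,a)$ cancels it. Otherwise no term changes.

Round $r$ uses $\Gamma=\Gamma_r=n^{3(N+1-r)}$ and the constant weight $w\equiv4m\Gamma_{r+1}$. For large $n$ we have $\beta W\le256m^2n\Gamma_{r+1}\le\Gamma_r$. By (6), $f_{r+1}$ is $w$-bounded and $|f|\le4mn^{3N}\le M$. Since $\Gamma$ is fixed, the value of $f_r$ on a visible set is the same for all completions.

*The pools.* Call the new arcs of earlier rounds *old*. They all go from $V_1$ to $V_2$. An element of $U_r$ is *eligible* if

- it is not $z$;
- it meets fewer than $d$ old arcs;
- no old arc joins it to the element $a$ or $b$ of an earlier round.

Only eligible elements enter a pool, and each receives at most one new arc per round. So all degrees stay at most $d$. On each side, at most $2N$ elements have left the ground set, and at most $1+NJ/d+Nd$ others are ineligible. These numbers sum to at most $5Nd\le n/4$. Each side therefore has at least $n/5\ge(d+1)m$ eligible elements. Choose $C_1$ among them, and then choose $C_2$ so that no old arc joins $C_1$ and $C_2$.

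*The answers.* Each operation will divide the group sizes by at most 6, so the groups last for the whole round. For an evaluation, halve the groups so that the set is visible, and report its value by (7).

For a test, first return a violated set outside $F^r$ if there is one. Otherwise replace $[A,B]$ by the interval $[A,B]\cap F^r$, and answer none if this is empty. Put
$$Z_0=(A\cap V_1)\cup(B\cap V_2).$$
An arc from $V_1$ to $V_2$ that is cut by $Z_0$ is cut by every set of $[A,B]$. Let $\mathcal D$ be the family of sets in $[A,B]$ that cut the same old arcs as $Z_0$. The function $K$ in (7) equals $K(Z_0)$ on $\mathcal D$. On the rest of $[A,B]$ it is larger by at least $n^3\Gamma>8m\Gamma$.

Put $t'=t-K(Z_0)$. If $t'>4m\Gamma$, then $Z_0$ is violated by (6), and we return it. Otherwise the violated sets are exactly the sets $Z\in\mathcal D$ with $f_r(Z\cap U_r)<t'$.

Call $v\in C_1\cup C_2$ free if $Z_0\triangle\{v\}\in\mathcal D$. If $v$ is not free, then $v\notin B\setminus A$, or an old arc goes from $v$ to $V\setminus B$, or an old arc goes from $A$ to $v$. In each case all sets of $\mathcal D$ agree with $Z_0$ at $v$. We call $v$ pinned in or pinned out accordingly. Shrink each group by a factor of at most 3 so that all its elements have the same type.

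Free elements of $C_1$ lie outside $Z_0$, and free elements of $C_2$ lie in $Z_0$. Since no old arc joins the groups, changing $Z_0$ on any set of free elements gives a set of $\mathcal D$.

*The test is open.* Let it be the $j$th operation. Let $\theta_0$ be the total capacity of the arcs created so far in this round, and let $\kappa$ be the capacity of those cut by $Z_0$. Put $\sigma=\kappa-\theta_0-\delta_j$.

If $t'\le\Gamma(\sigma+1)$, create no arc and answer none. This is correct because, by (11), every $Z\in[A,B]$ has $G(Z)\ge\kappa-\theta\ge\sigma+2$, while $|\mu|\le\Gamma$.

Otherwise remove any $u\in C_1$ and $u'\in C_2$ from their groups and create the arc $(u,u')$. With the reduced groups, put $Z=(Z_0\cup C_1)\setminus C_2$, which belongs to $\mathcal D$. Since some group is free, $u\notin Z$ or $u'\in Z$. So $Z$ does not cut $(u,u')$. It cuts the same earlier arcs of the round as $Z_0$, and it cuts all later ones. Hence $G(Z)=\sigma$ and $f_r(Z\cap U_r)\le\Gamma(\sigma+1)<t'$. Return $Z$.

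*The test is not open.* We show again that, for every completion, there is a visible violated set if there is any violated set. The adversary can then answer from the known values of the visible sets. Case (i) is clear. In the other cases let $Z$ be violated and not visible.

In case (ii) put $Z'=(Z\cap Z_0)\setminus C_2\in[A,B]$. Suppose that an old or new arc is cut by $Z'$ and not by $Z$. Its tail lies in $A$ and its head lies in $C_2$. It is not old, because $C_2$ is free. It is not new either: a new arc with head in the current $C_2$ has its tail in the current $C_1$, which is disjoint from $A$. So there is no such arc, and $Z'\in\mathcal D$.

The other terms of (12) do not increase, since $Z'\subseteq Z$, $a\notin Z$, and $b\notin Z'$. Each element of $Z\cap C_2$ has an arc to $a$ that ceases to be cut. Thus $G(Z')\le G(Z)-1$, and the visible set $Z'$ is violated by (6).

In case (iii) put $Z'=Z\cup Z_0\cup C_1\in[A,B]$. An old or new arc cut by $Z'$ and not by $Z$ would go from $C_1$ to $V\setminus B$. It is not old, because $C_1$ is free, and it is not new, because $C_2\subseteq B$. So $Z'\in\mathcal D$. The other terms of (12) do not increase, and the arcs from $b$ to $C_1\setminus Z$ cease to be cut. Again $Z'$ is visible and violated.

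*The conclusion.* Suppose that the algorithm stops after fewer than $NJ$ operations. Close the current round $r$. Let $a_i,b_i$ be the elements $a,b$ of round $i$, and put
$$X=\{a_1,\dots,a_r\}\cup\big(V_2\setminus\{b_1,\dots,b_r\}\big)\in F^{r+1}.$$
By the choice of the pools, no old or new arc goes from any $a_i$ to any $b_k$, and none meets $z$. Hence $X$ and $X+z$ minimize each of $G_1,\dots,G_r$. By Lemma 5 the algorithm is incorrect. $\square$

## 7. Concluding Remarks

Theorem 6 needs some limit on evaluations, since with $O(n^2\log n)$ of them no test is required [4]. If tests at arbitrary points and evaluations both have unit cost, our results place the optimal total cost between $\Omega(\min\{n,\log M\})$ and $O(\Phi(n,M))$. We do not know whether $O(n)$ operations then suffice.

For tests at the origin with $\log M>n\sqrt{\log n}$, Theorem 8 leaves a gap to the upper bound $O(\min\{\log M,n\log n\})$. Our lower bounds also do not cover randomized algorithms, or tests restricted to sublattices other than intervals.
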